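\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\err}{\operatorname{err}}

\title{Approximating Kernel Ridge Regression in Any Dimension\\ via Locality Sensitive Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locality sensitive hashing removes the curse of dimensionality from nearest neighbor search at the price of an approximation factor. We show that it does the same for kernel ridge regression with Mat\'ern kernels of any smoothness $\nu$, and we determine the factor. Our data structure is built in time $n^{1+\epsilon}\mathrm{poly}(d)$ and predicts in time $n^{\epsilon}\mathrm{poly}(d)$, whatever the statistical dimension of the kernel matrix. On every polynomially bounded dataset, the ratio of its Bayes risk to that of exact kernel ridge regression is $1+o(1)$ for $d=o(\log n)$, constant for $d=O(\log n)$, and $O(\log^\nu(d/\log n))$ for larger $d$. We prove that the last bound is optimal for data-oblivious hashing, and that for the Gaussian kernel such hashing must lose a factor polynomial in $n$. The main tool is a dimension-free screening inequality for Mat\'ern processes, which we obtain from smoothly weighted buckets.
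\end{abstract}

\section{Introduction}

Kernel methods work with an $n\times n$ kernel matrix $K$, and they are usually scaled up by replacing $K$ with a matrix of low rank. For a regularization parameter $\lambda$, the rank required is about the \emph{statistical dimension} $s_\lambda=\tr K(K+\lambda I)^{-1}$, so these methods spend at least $ns_\lambda$ time. For Mat\'ern kernels on high-dimensional data, $s_\lambda$ can be $n/\mathrm{polylog}(n)$ even when $\lambda=1$. Little is then saved.

Hashing offers another route, since a hash table describes a matrix of high rank in linear space. Rahimi and Recht (2007) used \emph{locality sensitive hashing} (LSH; Indyk and Motwani, 1998) in this way for certain non-smooth kernels. Kapralov, Nouri, Razenshteyn, Velingker and Zandieh (2020), motivated by the Gaussian and Mat\'ern kernels, gave the buckets a smooth shape $f$. They proved that $O(\|f\|_\infty^{2d}(n/\lambda)\log n)$ such \emph{weighted} hash functions spectrally approximate an associated product kernel, and that the factor $n/\lambda$ is needed for their estimator. For constant $\lambda$ this is again quadratic time, and for smooth $f$ the bound is also exponential in the dimension $d$. Yet their experiments obtain good predictions from 50 hash functions in 384 dimensions. This leaves a basic question. Does hashing provably make regression with a smooth kernel fast in high dimensions?

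In nearest neighbor search, LSH succeeds because the answer only has to be within a factor of the best one. We ask for the same kind of guarantee, with prediction error in the role of distance.

\paragraph{Kernel Ridge Regression (KRR).}
We are given points $x^1,\dots,x^n\in\RR^d$ and labels $y_i=\eta^*(x^i)+\xi_i$. Here $\eta^*$ is a sample path of the Gaussian process $\mathrm{GP}(0,k)$ and the $\xi_i$ are independent $N(0,\lambda)$. The \emph{error} of a predictor $\widetilde\eta$ at $x$ is
\[
\err(x)=\EE_{\eta^*,\xi}\big[(\widetilde\eta(x)-\eta^*(x))^2\big].
\]
The KRR predictor $\sum_i k(x,x^i)[(K+\lambda I)^{-1}y]_i$ minimizes this at every $x$.

\begin{defn}[Approximate KRR]
The \emph{risk} of a predictor is $\frac1n\sum_i\err(x^i)$. A predictor is \emph{$\kappa$-approximate} if its risk is at most $\kappa$ times the risk of exact KRR.
\end{defn}

The error does not include the noise in a new label, so the guarantee stays meaningful when the optimal risk is polynomially small. It can also be read without a prior. For a predictor that is linear in the labels, $\err(x)$ equals the worst mean squared error at $x$ over the unit ball of the reproducing kernel Hilbert space of $k$.

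\paragraph{Regression inside hash buckets.}
Our estimator hashes the data into several tables and solves the regression separately in every bucket of small statistical dimension. A query is answered by the bucket that reports the smallest variance. The hash functions do not depend on the data.

\begin{thm}[Main Theorem, informal version of Theorem~\ref{thm:main}]\label{thm:inf}
Fix $\nu,\epsilon>0$ and let $k$ be the Mat\'ern kernel of smoothness $\nu$. Consider any $n$ points in $\RR^d$ such that their diameter and $1/\lambda$ are at most $\mathrm{poly}(n)$. In time $n^{1+\epsilon}\mathrm{poly}(d)$ one can build a $\kappa$-approximate predictor with query time $n^{\epsilon}\mathrm{poly}(d)$, where
\[
\kappa=\begin{cases}
1+O(n^{-\Omega(1/d)}) & \text{if } d\le 2\log n,\\
O\big(\log^\nu (d/\log n)\big) & \text{if } d> 2\log n.
\end{cases}
\]
If $\lambda\ge n^{-o(1)}$, the same factor holds for the test error under any such distribution of inputs.
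\end{thm}

For example, for the Euclidean Laplace kernel $e^{-\|x-z\|_2}$ we obtain an $O(\sqrt{\log d})$-approximation in time $O(n^{1+\epsilon}d)$. Each prediction comes with an error bar that is correct up to a factor $1+o(1)$. The method also adapts to intrinsic dimension without being told it. If $d=n^{o(1)}$ and the data have doubling dimension $o(\log n/\log\log n)$, then $\kappa=1+o(1)$.

Our second result shows that the dependence on $d$ in Theorem~\ref{thm:inf} is the right one, and that finite smoothness is essential.

\begin{thm}[Lower Bound, informal version of Theorem~\ref{thm:lower}]
Let $C\log n\le d\le n$. Suppose that a predictor uses $H$ data-oblivious hash tables of any kind and, at each point, only the labels in that point's buckets of statistical dimension at most $w$. If $Hw\le n^{1-\epsilon}$, its approximation factor is $\Omega(\log^\nu(d/\log n))$ for the Mat\'ern kernel and $n^{\Omega(1)}$ for the Gaussian kernel.
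\end{thm}

\paragraph{Techniques.}
A Mat\'ern kernel is a mixture of Gaussian kernels of all widths. Inside a bucket, the wide components are described by polynomials of some degree $Q$, so they have low rank. We show that once they are removed, a point can be predicted from its neighbors almost as well as from the entire dataset, with a loss of $O(1+\log n/Q)^\nu$. The proof multiplies the optimal prediction weights by a smooth bucket shape. The idea of smooth buckets is taken from Kapralov et al.\ (2020), but here the shape enters only the analysis, so nothing exponential in $d$ is paid.

The low-rank part has to be learned again in each bucket, which would be too costly if there were many small buckets. A second level of hashing merges nearby buckets until this cost is negligible. The largest degree we can afford satisfies $\binom{d+Q}{Q}\approx n^{\epsilon}$, and this gives the factor in Theorem~\ref{thm:inf}.

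Our guarantees concern average error. They do not give a spectral approximation of $K$, nor a comparison with KRR on each fixed target function. The constants depend on $\nu$ and $\epsilon$ and are not optimized, and we report no experiments.

\subsection{Related work}

Nystr\"om sampling (Alaoui and Mahoney, 2015; Musco and Musco, 2017) and oblivious sketches (Avron et al., 2017; Ahle et al., 2020) give spectral guarantees at a cost of at least $ns_\lambda$. For general kernel matrices, $\Omega(ns_\lambda)$ entries must be read to approximate the KRR coefficients (Fernandez et al., 2019). High-accuracy KRR with the Gaussian kernel needs almost quadratic time under the Strong Exponential Time Hypothesis (Backurs et al., 2017). These barriers do not apply here, because we read coordinates and approximate only the risk. The near-linear factorizations of Sch\"afer et al.\ (2021) are far more accurate than our method, but they assume evenly spread points and their cost is exponential in $d$. In high dimensions, hashing has been used to speed up kernel density estimation (Charikar and Siminelakis, 2017), which involves no matrix inverse.

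Predicting from nearby data is an old idea (Vecchia, 1988), and so is solving KRR on the cells of a partition (Meister and Steinwart, 2016; Carratino et al., 2021). Its usual justification is the \emph{screening effect}, which Stein (2002) established asymptotically on grids. The closest work to ours is that of Allison et al.\ (2023, 2026) on Gaussian process regression with nearest neighbors. They observe good performance in high dimensions, and they prove consistency and minimax rates. Chen and Yang (2021) approximate Mat\'ern posterior variances, in the form of leverage scores, in near-linear time when the inputs have a regular density. These results are asymptotic or need assumptions on the input distribution. We compare with exact KRR on the given dataset, with a sharp dependence on the dimension.

\section{Preliminaries}

We fix $\nu>0$, $\epsilon\in(0,1)$ and $a\ge1$. All constants, including those written $c$ and $C$, depend only on these, and $n$ is sufficiently large. We assume that the points have diameter at most $n^a$ and that $\lambda\ge n^{-a}$. Points may coincide, and other bandwidths are obtained by rescaling. We set
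\[
L=(a+3)\log n,\qquad B(i,r)=\{j\in[n]:\|x^i-x^j\|\le r\},
\]
with natural logarithms and Euclidean norms. \emph{With high probability} means with probability $1-n^{-C}$ for any prescribed constant $C$. We count real arithmetic operations and charge $O(d)$ for a kernel evaluation.

Let $G_t(x,z)=e^{-t\|x-z\|^2}$. The Mat\'ern kernel is
\[
k(x,z)=\frac{2^{1-\nu}}{\Gamma(\nu)}\|x-z\|^\nu\,\mathcal K_\nu(\|x-z\|)=\int_0^\infty G_t(x,z)\,g(t)\,dt,
\qquad g(t)=\frac{t^{-\nu-1}e^{-1/(4t)}}{4^\nu\,\Gamma(\nu)},
\]
where $\mathcal K_\nu$ is the modified Bessel function. The function $g$ is a probability density, and
\begin{equation}\label{eq:g}
g(t)\le (u/t)^{\nu+1}g(u)\qquad\text{for }0<t\le u.
\end{equation}
For matrices and for kernels, $\preceq$ is the positive semidefinite (PSD) order. By the Schur product theorem it is preserved under entrywise multiplication by a PSD kernel.

\begin{defn}[Posterior variance and statistical dimension]
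For a PSD matrix $M$, an index $i$ and a set of indices $S$, let $M_S$ be the principal submatrix on $S$ and define
\[
v_M(i|S)=\min_{\operatorname{supp}\alpha\subseteq S}\ (e_i-\alpha)^\top M(e_i-\alpha)+\lambda\|\alpha\|^2,
\qquad s(M)=\tr M(M+\lambda I)^{-1}.
\]
We write $v$ for $v_K$.
\end{defn}

For $M=K$, the objective is the error at $x^i$ of the predictor $\alpha^\top y$. Hence $v(i|S)\le1$ is the least error attainable from the labels in $S$. The following standard facts are proved in Appendix~\ref{app:basic}.

\begin{claim}\label{cl:basic}
Let $M$ and $M'$ be PSD.
\begin{enumerate}
\item[(1)] $v_M(i|S)$ is nondecreasing in $M$ and nonincreasing in $S$, and $\sum_{i\in S}v_M(i|S)=\lambda s(M_S)$.
\item[(2)] $s(M_S)$ is nondecreasing in $M$ and in $S$, and subadditive over disjoint sets $S$. Moreover, $s(M+M')\le s(M)+\min\{\rank M',\tr M'/\lambda\}$.
\item[(3)] If $i\in S$ and $v'=v_M(i|S\setminus i)$, then $v_M(i|S)=\lambda v'/(\lambda+v')$.
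\item[(4)] If $M_{ii}>0$, then $v_M(i|S)\ge M_{ii}^2\big/\big(M_{ii}+\lambda^{-1}\sum_{j\in S}M_{ij}^2\big)$. In particular, $v(i|S)\ge n^{-a-1}/2$.
\end{enumerate}
\end{claim}

\section{Hashing with margins and weighted buckets}

This section provides our two tools. Section~\ref{sec:hash} gives a hash family with well separated buckets. Section~\ref{sec:screen} shows that little is lost by ignoring the data outside a bucket.

\subsection{An LSH family with margins}\label{sec:hash}

Our hash functions may reject a point by returning $\bot$. A \emph{bucket} is a nonempty set consisting of all data points with a given hash value other than $\bot$.

\begin{lem}\label{lem:hash}
For every constant $\rho>0$ there is a constant $\gamma\ge1$ with the following property. There is a random linear map $A:\RR^d\to\RR^{O(\log n)}$ and, for each $r>0$, a random hash function $h_r$. Both are independent of the data, and $h_r(x)$ can be computed from $Ax$ in time $O(n^\rho)$. For any $n$ points, with high probability $A$ is such that for all $r$:
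\begin{enumerate}
\item[(1)] every bucket of $h_r$ has diameter at most $\gamma r$;
\item[(2)] points in different buckets of $h_r$ are at distance greater than $r$;
\item[(3)] for each $i$, with probability at least $n^{-\rho}$ over $h_r$, all of $B(i,r)$ lies in one bucket.
\end{enumerate}
\end{lem}

The construction is a variant of ball carving (Charikar et al., 1998; Andoni and Indyk, 2006). It is given in Appendix~\ref{app:hash}.

\subsection{Screening via weighted buckets}\label{sec:screen}

Fix an origin and an integer $Q\ge0$, and split the usual expansion of the Gaussian kernel,
\begin{equation}\label{eq:exp}
G_t(z,z')=e^{-t\|z\|^2-t\|z'\|^2}\sum_{q\ge0}\frac{(2t\langle z,z'\rangle)^q}{q!}=G_t^{\le}(z,z')+G_t^{>}(z,z'),
\end{equation}
into the terms with $q\le Q$ and those with $q>Q$. Every term is a PSD kernel. For a function $\psi$ and a kernel $k'$, let $\psi k'\psi$ denote the weighted kernel $\psi(z)k'(z,z')\psi(z')$.

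\begin{claim}[Gaussian bucket shape]\label{cl:shape}
Let $\psi(z)=e^{-\sigma\|z-x\|^2}$ with $\|x\|\le D_0$. For all $t>0$ and $0<\tau\le\sigma/2$,
\[
\psi G_t\psi\preceq G_{t+\sigma}
\qquad\text{and}\qquad
\psi G_t^{>}\psi\preceq\Big(\frac{t}{t+\tau}\Big)^{Q+1}e^{4\tau D_0^2}\,G_{t+\sigma}.
\]
\end{claim}

\begin{proof}
The kernel $\psi(z)\psi(z')$ is the term $q=0$ of the expansion of $G_\sigma$ about $x$, so it is $\preceq G_\sigma$. Multiplying by $G_t$ gives the first inequality, for any $x$. Next, comparing \eqref{eq:exp} term by term gives
\[
G_t^{>}\preceq\Big(\frac{t}{t+\tau}\Big)^{Q+1}\chi\, G_{t+\tau}\,\chi,\qquad \chi(z)=e^{\tau\|z\|^2}.
\]
Completing the square, with $x'=\sigma x/(\sigma-\tau)$,
\[
\chi(z)\psi(z)=e^{\sigma\tau\|x\|^2/(\sigma-\tau)}\;e^{-(\sigma-\tau)\|z-x'\|^2}.
\]
The first factor is at most $e^{2\tau D_0^2}$. Now apply the first inequality to the second factor and $G_{t+\tau}$.
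\end{proof}

The next lemma is the core of the paper. Its factor $\kappa$ does not depend on $d$, on $\lambda$, or on the arrangement of the points.

\begin{lem}[Screening]\label{lem:screen}
Let $r>0$ and let $Q\ge\lfloor\nu\rfloor$ be an integer. Let $P\subseteq[n]$ have diameter at most $D$ and be covered by $N_0$ balls of radius $D_0>0$ centered at its points. Put
\[
\zeta=\frac{12LD_0^2}{(Q+1)r^2},\qquad R=CN_0\Big(\frac{(Q+1)D^2}{D_0^2}+L\Big)\binom{d+Q}{Q}.
\]
There is a matrix $0\preceq M\preceq K_P$ with $\rank(K_P-M)\le R$ such that
\begin{equation}\label{eq:screen}
v_M(i|S)\le\kappa\, v(i|Y)\qquad\text{whenever } i\in P,\ \ Y\subseteq[n],\ \ Y\cap B(i,r)\subseteq S\subseteq P.
\end{equation}
Here $\kappa=C(1+\zeta^\nu)$. If $\zeta\le1$ and $Q\ge4\nu+3$, one may take $\kappa=(1+1/n)^2(1+\zeta)^{\nu+1}$.
\end{lem}

\begin{proof}
Let $T=(Q+1)/(12D_0^2)$, so that $L/r^2=\zeta T$. For each of the $N_0$ centers $o$, take $o$ as the origin in \eqref{eq:exp} and write $k=k^{\rm low}+k^{\rm rest}$, where
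\[
k^{\rm low}=\int_0^T G_t^{\le}\,g(t)\,dt,\qquad
k^{\rm rest}=\int_0^T G_t^{>}\,g(t)\,dt+\int_T^\infty G_t\,g(t)\,dt .
\]
Let $K^{\rm low}$ and $K^{\rm rest}$ be the corresponding $n\times n$ matrices.

\emph{Step 1: construction of $M$.}
Fix a center and let $J=\lceil 8TD^2+L\rceil$. On $[0,TD^2]$, the Taylor polynomial of $e^{-u}$ of degree $J$ has relative error at most $e^{TD^2}(TD^2)^{J+1}/(J+1)!\le e^{-L}$. Let $V\subseteq\RR^P$ be spanned by the functions $\|z\|^{2j}z^\beta$, where $j\le J$ and $z^\beta$ is a monomial of degree at most $Q$. Then $\dim V\le(J+1)\binom{d+Q}{Q}$.

For $t\le T$, the matrix of $G_t^\le$ on $P$ is $\Phi\Phi^\top$, where the rows of $\Phi$ have norm at most $1$ and its columns are multiples of $e^{-t\|z\|^2}z^\beta$. Replacing the exponential by its Taylor polynomial moves the columns into $V$ and changes $\Phi$ by at most $\sqrt n\,e^{-L}$ in Frobenius norm. Integrating over $t$, we get $u^\top K^{\rm low}_Pu\le ne^{-2L}\|u\|^2$ for all $u\perp V$. So at most $\dim V$ eigenvalues of $K_P^{\rm low}$ exceed $ne^{-2L}$. Let $F_o$ be the part of its spectral decomposition with these eigenvalues.

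Since $0\preceq F_o\preceq K_P$, we can write $F_o=K_P^{1/2}\Xi_oK_P^{1/2}$ with $0\preceq\Xi_o\preceq I$ and $\rank\Xi_o=\rank F_o$. Let $\Pi$ be the orthogonal projection onto $\bigcap_o\ker\Xi_o$, and set $M=K_P^{1/2}\Pi K_P^{1/2}$. Then $0\preceq M\preceq K_P$ and $\rank(K_P-M)\le R$. Because $\Pi\preceq I-\Xi_o$, for every center we have
\begin{equation}\label{eq:M}
M\preceq K_P-F_o\preceq K_P^{\rm rest}+ne^{-2L}I .
\end{equation}

\emph{Step 2: weighting by a bucket shape.}
Fix $i\in P$ and a center within distance $D_0$ of $x^i$. Let $\psi(z)=e^{-\sigma\|z-x^i\|^2}$. We find a distribution of $\sigma\ge L/r^2$ and a number $\kappa_0\ge1$ with
\begin{equation}\label{eq:mult}
\EE_\sigma\big[\psi\,k^{\rm rest}\,\psi\big]\preceq\kappa_0\,k .
\end{equation}

In the general case, let $\sigma$ be uniform on $[\sigma_0,2\sigma_0]$, where $\sigma_0=T\max\{\zeta,6\}$. Apply Claim~\ref{cl:shape} with $\tau=3T$, so that $e^{4\tau D_0^2}=e^{Q+1}$. With $\phi(t)=\min\{1,(t/T)^{Q+1}\}$, it gives
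\[
\EE_\sigma\big[\psi k^{\rm rest}\psi\big]\preceq\EE_\sigma\int_0^\infty\phi(t)\,G_{t+\sigma}\,g(t)\,dt=\int_0^\infty G_u\,\bar g(u)\,du,
\]
where $\bar g(u)$ is $1/\sigma_0$ times the integral of $\phi g$ over $[u-2\sigma_0,u-\sigma_0]\cap(0,\infty)$. If $u\ge4\sigma_0$, then \eqref{eq:g} gives $\bar g(u)\le2^{\nu+1}g(u)$. If $u<4\sigma_0$, it gives
\[
\frac{\bar g(u)}{g(u)}\le\frac{(4\sigma_0)^{\nu+1}}{\sigma_0}\int_0^\infty\frac{\phi(t)}{t^{\nu+1}}\,dt
=4^{\nu+1}\Big(\frac{\sigma_0}{T}\Big)^{\nu}\Big(\frac1{Q+1-\nu}+\frac1\nu\Big).
\]
Thus \eqref{eq:mult} holds with $\kappa_0=O(1+\zeta^\nu)$.

If $\zeta\le1$ and $Q\ge4\nu+3$, take $\sigma=\zeta T$ and $\tau=\sigma/2$ instead. For $t>T$, the coefficient of $G_{t+\sigma}$ given by Claim~\ref{cl:shape} is $g(t)\le(1+\zeta)^{\nu+1}g(t+\sigma)$. For $t\le T$, we have $g(t)\le(1+\frac{\sigma}{2t})^{2\nu+2}g(t+\sigma)$ by \eqref{eq:g}, so the coefficient is
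\[
g(t)\Big(1+\frac\sigma{2t}\Big)^{-(Q+1)}e^{2\sigma D_0^2}
\le g(t+\sigma)\Big(1+\frac\zeta2\Big)^{-(Q+1)/2}e^{\zeta(Q+1)/6}\le g(t+\sigma).
\]
The last step uses $\log(1+\zeta/2)\ge\zeta/3$. Thus \eqref{eq:mult} holds with $\kappa_0=(1+\zeta)^{\nu+1}$.

\emph{Step 3: localizing the optimal weights.}
Let $\alpha$ attain $v(i|Y)$. Then $\|\alpha\|\le\lambda^{-1/2}\le n^{a/2}$. Let $\psi\alpha$ be the vector with entries $\psi(x^j)\alpha_j$. Since $\psi(x^i)=1$ and $0\le\psi\le1$, inequality \eqref{eq:mult} yields a value of $\sigma$ with
\[
(e_i-\psi\alpha)^\top K^{\rm rest}(e_i-\psi\alpha)+\lambda\|\psi\alpha\|^2\le\kappa_0\,v(i|Y).
\]
Let $\alpha'$ be the restriction of $\psi\alpha$ to $B(i,r)$. It is supported on $S$, and $\|\psi\alpha-\alpha'\|\le e^{-L}\|\alpha\|$ because $\sigma r^2\ge L$. By \eqref{eq:M}, the bound $\|K^{\rm rest}\|_{op}\le n$ and the triangle inequality,
\[
\sqrt{v_M(i|S)}\le\sqrt{\kappa_0\,v(i|Y)}+\sqrt n\,e^{-L}(1+2\|\alpha\|).
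\]
The last term is at most $3n^{(a+1)/2}n^{-a-3}$, which is at most $\frac1n\sqrt{v(i|Y)}$ by Claim~\ref{cl:basic}(4). Hence \eqref{eq:screen} holds with $\kappa=(1+1/n)^2\kappa_0$.
\end{proof}

From now on $\rho=\epsilon/20$ and $\gamma$ is the constant of Lemma~\ref{lem:hash}. Choosing $Q$ as large as the rank allows gives the following corollary. The calculation is in Appendix~\ref{app:hash}. A set has \emph{doubling dimension} at most $d_0$ if each of its subsets is a union of at most $2^{d_0}$ sets of at most half that subset's diameter.

\begin{cor}\label{cor:par}
For every $r>0$ and every $P\subseteq[n]$ of diameter at most $2\gamma^2r$, the conclusion of Lemma~\ref{lem:screen} holds with
\begin{equation}\label{eq:kappa}
R=n^\rho(d+1)^{\lfloor\nu\rfloor},\qquad \kappa=1+Cn^{-c/d}\log^\nu\Big(2+\frac d{\log n}\Big).
\end{equation}
If $d\le n^c$ and the data have doubling dimension at most $c\log n/\log\log n$, it also holds with the same $R$ and $\kappa=1+C/\log n$.
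\end{cor}

\section{Approximate Kernel Ridge Regression (KRR)}

We first show that every point has a bucket that is cheap to solve, and that these buckets predict well on average. We then turn this into a data structure and state the matching lower bound.

\subsection{Near-optimal buckets via two-level hashing}\label{sec:tables}

\begin{defn}[Hash tables]\label{def:tables}
Draw the map $A$ of Lemma~\ref{lem:hash}. For each power of two $r\in[n^{-C},2n^a]$, run $\lceil Cn^{2\rho}\log n\rceil$ independent \emph{trials}. A trial independently draws a \emph{fine} hash function $h_r$, a \emph{coarse} hash function $h_{2\gamma r}$, and a uniform \emph{fingerprint} of $\lceil\log_2n\rceil$ bits for each value of $h_r$. For each $j=0,\dots,\lceil\log_2n\rceil$ it creates a table in which the key of $x$ is
\[
\big(h_{2\gamma r}(x),\ \text{the first $j$ bits of the fingerprint of }h_r(x)\big).
\]
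Points rejected by either function are left out. One further table puts all points in one bucket.
\end{defn}

The number of tables is $H\le n^{3\rho}$. Short fingerprints merge fine buckets that lie in the same coarse bucket.

\begin{thm}\label{thm:buckets}
Let $R$ and $\kappa$ be as in Corollary~\ref{cor:par}, and let $m\ge2R$. With high probability, each $i\in[n]$ lies in a bucket $U_i$ of some table such that $s(K_{U_i})\le4m$ and
\begin{align}
\sum_i v(i|U_i)&\le\kappa\Big(1+\frac{4HR}m\Big)\sum_i v(i|[n]),\label{eq:in}\\
\sum_i v(i|U_i\setminus i)&\le\kappa\Big(1+\frac{4HR}m\Big(1+\frac1\lambda\Big)^2\Big)\sum_i v(i|[n]\setminus i).\label{eq:out}
\end{align}
\end{thm}

\begin{proof}
Call a set $S$ \emph{heavy} if $s(K_S)>m$. If $[n]$ is not heavy, take $U_i=[n]$. Otherwise, condition on $A$ having the properties in Lemma~\ref{lem:hash}.

\emph{Step 1: marking few buckets.}
Consider one trial at scale $r$. Each coarse bucket $P$ has diameter at most $2\gamma^2r$, so Corollary~\ref{cor:par} provides a matrix $M^P$. Suppose that sets $S_1,S_2,\dots$ are at mutual distance greater than $r$, and that each $S_l$ lies in a coarse bucket $P_l$. Apply \eqref{eq:screen} with $Y=\bigcup_lS_l$ and sum over $i\in Y$. By Claim~\ref{cl:basic},
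\begin{equation}\label{eq:sep}
\sum_l s\big(M^{P_l}_{S_l}\big)\le\kappa\,s(K_Y)\le\kappa\,s(K).
\end{equation}
We use this twice. First, a heavy coarse bucket has $s(M^P)>m-R\ge m/2$, so there are at most $2\kappa s(K)/m$ of them. Second, call the intersection of a coarse bucket with a fine bucket a \emph{cell}. Give a cell $S\subseteq P$ the \emph{weight} $s(M^P_S)$, and let $w_P$ be the total weight of the cells in $P$. Distinct cells are at distance greater than $r$, so $\sum_Pw_P\le\kappa s(K)$.

For each heavy $P$, let $j_P\ge0$ be the least integer with $2^{j_P}\ge w_P/m$. As $w_P\le n$, the trial has a table with $j=j_P$. \emph{Mark} the buckets of this table that lie in $P$. The number of buckets marked in the trial is at most
\begin{equation}\label{eq:marked}
\sum_{P\text{ heavy}}\Big(1+\frac{2w_P}m\Big)\le\frac{4\kappa\,s(K)}m .
\end{equation}

\emph{Step 2: every point finds a marked bucket.}
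Fix $i$. For any set $S$, subtracting the rank-one matrix $(K_{ji}K_{il})_{j,l}$ from $K_S$ leaves a PSD matrix. Hence $s(K_S)\le1+\lambda^{-1}\sum_{j\in S}(1-K_{ij}^2)$. Also $1-k(x,z)\le\|x-z\|^{2\beta}\int t^\beta g(t)\,dt$, and the integral is finite for $\beta=\min\{1,\nu/2\}$. So at the smallest scale $s(K_{B(i,\gamma r)})\le2\le m$, provided the constant in Definition~\ref{def:tables} is large enough. At the largest scale, $B(i,\gamma r)=[n]$ is heavy. Therefore there is a scale $r$ at which $B(i,\gamma r)$ is not heavy and $B(i,2\gamma r)$ is heavy.

In a trial at this scale, with probability at least $n^{-2\rho}$, the ball $B(i,r)$ lies in a fine bucket and $B(i,2\gamma r)$ lies in a coarse bucket $P$. In that case $P$ is heavy. The cell $S$ of $i$ satisfies $B(i,r)\subseteq S\subseteq B(i,\gamma r)$, so its weight is at most $s(K_S)\le m$.

Now reveal the fingerprints, on which $j_P$ does not depend. Let $U$ be the marked bucket containing $S$. Each other cell of $P$ falls in $U$ with probability $2^{-j_P}$. By Markov's inequality, with probability at least $1/2$ these cells have total weight at most $2m$. Then $s(M_U^P)\le3m$ by subadditivity, and $s(K_U)\le3m+R\le4m$.

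With high probability some trial succeeds for every $i$. Let $U_i\subseteq P_i$ be the marked bucket that it produces.

\emph{Step 3: adding up the errors.}
For a marked bucket $U\subseteq P$ and $i\in U$, let $\Delta_U(i)=v(i|U)-v_{M^P}(i|U)$. These numbers are nonnegative, and
\[
\sum_{i\in U}\Delta_U(i)=\lambda\big(s(K_U)-s(M^P_U)\big)\le\lambda R.
\]
There are at most $H$ trials, so \eqref{eq:marked} gives
\[
\sum_i\Delta_{U_i}(i)\le\lambda R\cdot\frac{4H\kappa\,s(K)}m=\frac{4HR\kappa}m\sum_iv(i|[n]).
\]
Since $U_i\supseteq B(i,r)$, inequality \eqref{eq:screen} gives $v(i|U_i)\le\kappa\,v(i|[n])+\Delta_{U_i}(i)$. This proves \eqref{eq:in}.

All variances are at most $1$, so Claim~\ref{cl:basic}(3) implies
\[
v(i|U\setminus i)-v_{M^P}(i|U\setminus i)\le(1+1/\lambda)^2\Delta_U(i).
\]
Using \eqref{eq:screen} with $Y=[n]\setminus i$, together with $v(i|[n])\le v(i|[n]\setminus i)$, we obtain \eqref{eq:out}.
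\end{proof}

\subsection{Approximate KRR via LSH}\label{sec:alg}

A bucket of small statistical dimension may still contain many points. We compress it with the following result.

\begin{lem}[Musco and Musco, 2017]\label{lem:mm}
Let $U$ be a set of at most $n$ points, let $\lambda'>0$, and let $s'=1+\tr K_U(K_U+\lambda'I)^{-1}$. There is an algorithm which, with high probability, uses $O(|U|s'\log n)$ kernel evaluations and $O(|U|(s'\log n)^2)$ further time, and returns $Z\subseteq U$ of size $O(s'\log n)$ with
\[
0\preceq K_U-K_{UZ}K_Z^{+}K_{ZU}\preceq\lambda'I .
\]
\end{lem}

\paragraph{Preprocessing.}
Let $m=n^{5\rho}R$ and $\delta=n^{-\rho}$. Hash the training points into the tables of Definition~\ref{def:tables}. In each bucket $U$, run Lemma~\ref{lem:mm} with $\lambda'=\delta^2\lambda$. If $s(K_U)\le4m$, then $s'\le1+4m/\delta^2$. Discard the bucket as soon as the run exceeds the bounds for this value of $s'$. Otherwise define features $\varphi(x)=(K_Z^+)^{1/2}(k(x^j,x))_{j\in Z}$, let $\Phi$ have rows $\varphi(x^i)^\top$ for $i\in U$, and precompute the matrices and vectors in
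\begin{align*}
\widetilde\eta_U(x)&=\varphi(x)^\top(\Phi^\top\Phi+\lambda I)^{-1}\Phi^\top y_U,\\
\widehat v_U(x)&=1-\|\varphi(x)\|^2+\lambda\,\varphi(x)^\top(\Phi^\top\Phi+\lambda I)^{-1}\varphi(x).
\end{align*}
These are the projected process mean and variance (Rasmussen and Williams, 2006). Finally, discard $U$ if $\sum_{i\in U}\widehat v_U(x^i)>5\lambda m$.

\paragraph{Query.}
Hash $x$ into every table. Among the stored buckets that it hits, choose the one with the least $\widehat v_U(x)$. Return $\widetilde\eta(x)=\widetilde\eta_U(x)$ and $\widehat v(x)=\widehat v_U(x)$. If there is no such bucket, return $0$ and $1$.

\medskip
The next claim is proved in Appendix~\ref{app:alg}.

\begin{claim}\label{cl:local}
Suppose that the matrix inequality in Lemma~\ref{lem:mm} holds for $U$. Then for every $x\in\RR^d$, the error of $\widetilde\eta_U$ at $x$ is within a factor $(1+\delta)^2$ of $\widehat v_U(x)$. So is the least error at $x$ attainable from the labels in $U$. Even if the inequality fails, the error of $\widetilde\eta_U$ is at most $5n^{a+1}$.
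\end{claim}

\begin{thm}\label{thm:main}
Let $k$ be the Mat\'ern kernel of smoothness $\nu$ and let $p=\max\{1,2\lfloor\nu\rfloor\}$. The data structure above has preprocessing time $O(n^{1+\epsilon}d^{p})$ and query time $O(n^\epsilon d^{p})$. There are constants $c,C>0$ such that the following hold with
\[
\kappa_{n,d}=1+Cn^{-c/d}\log^\nu(2+d/\log n).
\]
\begin{enumerate}
\item[(a)] \emph{Error bars.} With high probability, $\err(x)=(1\pm Cn^{-c})\,\widehat v(x)$ for all $x\in\RR^d$.
\item[(b)] \emph{Risk.} For every dataset of diameter at most $n^a$ and every $\lambda\ge n^{-a}$, the predictor is $\kappa_{n,d}$-approximate with high probability.
\item[(c)] \emph{Test error.} Let $\lambda\ge n^{-c}$, and let $x^1,\dots,x^n$ be i.i.d.\ from any distribution whose support has diameter at most $n^a$. If the structure is trained on the first $n-1$ points, then $\EE\err(x^n)\le\kappa_{n,d}\,\EE\,v(n|[n-1])$.
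\item[(d)] \emph{Intrinsic dimension.} If $d\le n^c$ and the dataset in (b), or the support in (c), has doubling dimension at most $c\log n/\log\log n$, then $\kappa_{n,d}$ may be replaced by $1+C/\log n$.
\end{enumerate}
\end{thm}

\begin{proof}
A stored bucket has at most $\bar m=O(m\delta^{-2}\log n)=O(n^{8\rho}d^{\lfloor\nu\rfloor}\log n)$ features. The cost per training point, and the cost per query, is therefore
\[
O\big(d\log n+H(n^\rho+\bar m^2+\bar md)\big)=O(n^{20\rho}d^p)=O(n^\epsilon d^p).
\]

There are at most $nH$ buckets, so with high probability the conclusion of Lemma~\ref{lem:mm} holds for all of them. On this event, Claim~\ref{cl:local} gives (a). It also shows that $\sum_{i\in U}\widehat v_U(x^i)$ is within a factor $(1+\delta)^2$ of $\lambda s(K_U)$. Hence all buckets with $s(K_U)\le4m$ are stored, and none with $s(K_U)>6m$ are. By the choice of bucket at query time, $\err(x)$ is at most $(1+\delta)^4$ times the least error attainable from any stored bucket that $x$ hits. Part (b) now follows from \eqref{eq:in}, since $4HR/m\le4n^{-2\rho}$.

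For (c), form the buckets on all $n$ points. Let $u_i$ be the least value of $v(i|U\setminus i)$ over the buckets $U\ni i$ with $s(K_U)\le4m$, or $1$ if there is none. For such a bucket with $i=n$, the set $U\setminus n$ is either empty or a bucket of training points that $x^n$ hits, and its statistical dimension is at most $4m$. So $\err(x^n)\le(1+\delta)^4u_n$ with high probability.

The hash functions are independent of the data, so $u_1,\dots,u_n$ are exchangeable and $\EE u_n=\frac1n\EE\sum_iu_i$. For $c\le\rho/2$ we have $(1+1/\lambda)^2\le4n^\rho$. By \eqref{eq:out}, with high probability
\[
\sum_iu_i\le\kappa(1+16n^{-\rho})\sum_iv(i|[n]\setminus i),
\]
and each term of the last sum has expectation $\EE\,v(n|[n-1])$. We may take the total failure probability to be $O(n^{-2a-3})$. Then the failure events contribute $O(n^{-a-2})$ to the expectations, which is $O(1/n)\cdot v(n|[n-1])$ by Claim~\ref{cl:basic}(4). This proves (c).

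Part (d) follows in the same way from the second statement of Corollary~\ref{cor:par}.
\end{proof}

\subsection{Lower bound for data-oblivious hashing}

\begin{defn}[Oblivious hashing scheme]
A scheme with $H$ tables and \emph{capacity} $w\ge1$ draws $H$ partitions of $\RR^d$, each into countably many measurable parts. Their joint distribution is arbitrary, but independent of the data. A bucket is the set of data points in one part. The prediction at $x^i$ may be any function of the partitions, of all the locations $x^1,\dots,x^n$, and of the labels in the buckets $U\ni i$ with $s(K_U)\le w$.
\end{defn}

Outside its failure event, our data structure is such a scheme with capacity $6m$, if the rejected points are counted as one more part. It has $Hw=O(n^{9\epsilon/20}d^{\lfloor\nu\rfloor})$.

\begin{thm}[Lower Bound]\label{thm:lower}
Let $\lambda=1$ and $32\log n\le d\le n$. There is a distribution over datasets on the unit sphere of $\RR^d$ such that the following hold for every oblivious hashing scheme with $Hw\le n^{1-\epsilon}$.
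\begin{enumerate}
\item[(a)] For the Mat\'ern kernel, exact KRR always has risk $O(\log^{-\nu}n)$. The expected risk of the scheme is $\Omega\big(\log^\nu(d/\log n)\cdot\log^{-\nu}n\big)$.
\item[(b)] Let $d\ge C\log n$. For a Gaussian kernel $G_t$ with a suitable $t=\Theta(\log n)$, exact KRR always has risk $n^{-\Omega(1)}$. The expected risk of the scheme is $\Omega(1)$.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof sketch.}
The points form groups of size $n^{\Omega(1)}$, and each group lies in a random subspace of dimension $O(\log n)$. Within a group, exact KRR learns all components of $\eta^*$ up to degree $\Omega(\log n)$. But points of one group are almost orthogonal, so oblivious hashing rarely puts two of them in a small bucket. The other groups say little about degrees above $O(\log n/\log(d/\log n))$. The full proof is in Appendix~\ref{app:lower}.

\medskip
Theorem~\ref{thm:lower} does not cover data-dependent methods. We do not know whether one of them achieves a constant factor in almost linear time for all $d$.

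\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

T.~Ahle, M.~Kapralov, J.~Knudsen, R.~Pagh, A.~Velingker, D.~Woodruff and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. \emph{SODA}, 2020.

A.~Alaoui and M.~Mahoney. Fast randomized kernel ridge regression with statistical guarantees. \emph{NeurIPS}, 2015.

R.~Allison, T.~Maciazek and A.~Stephenson. The theory and practice of highly scalable Gaussian process regression with nearest neighbours. arXiv:2604.07267, 2026.

R.~Allison, A.~Stephenson, Samuel F and E.~Pyzer-Knapp. Leveraging locality and robustness to achieve massively scalable Gaussian process regression. \emph{NeurIPS}, 2023.

A.~Andoni and P.~Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. \emph{FOCS}, 2006.

H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker and A.~Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. \emph{ICML}, 2017.

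A.~Backurs, P.~Indyk and L.~Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. \emph{NeurIPS}, 2017.

L.~Carratino, S.~Vigogna, D.~Calandriello and L.~Rosasco. ParK: sound and efficient kernel ridge regression by feature space partitions. \emph{NeurIPS}, 2021.

M.~Charikar, C.~Chekuri, A.~Goel, S.~Guha and S.~Plotkin. Approximating a finite metric by a small number of tree metrics. \emph{FOCS}, 1998.

M.~Charikar and P.~Siminelakis. Hashing-based-estimators for kernel density in high dimensions. \emph{FOCS}, 2017.

Y.~Chen and Y.~Yang. Fast statistical leverage score approximation in kernel ridge regression. \emph{AISTATS}, 2021.

M.~Fernandez, D.~Woodruff and T.~Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. \emph{ICML}, 2019.

P.~Indyk and R.~Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. \emph{STOC}, 1998.

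W.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics} 26, 1984.

M.~Kapralov, N.~Nouri, I.~Razenshteyn, A.~Velingker and A.~Zandieh. Scaling up kernel ridge regression via locality sensitive hashing. \emph{AISTATS}, 2020.

M.~Meister and I.~Steinwart. Optimal learning rates for localized SVMs. \emph{JMLR} 17, 2016.

R.~Motwani, A.~Naor and R.~Panigrahy. Lower bounds on locality sensitive hashing. \emph{SIAM J.\ Discrete Math.} 21, 2007.

C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. \emph{NeurIPS}, 2017.

E.~Nelson. The free Markoff field. \emph{J.\ Functional Analysis} 12, 1973.

A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.

C.~Rasmussen and C.~Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

F.~Sch\"afer, T.~Sullivan and H.~Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model.\ Simul.} 19, 2021.

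M.~Stein. The screening effect in kriging. \emph{Annals of Statistics} 30, 2002.

A.~Vecchia. Estimation and model identification for continuous spatial processes. \emph{JRSS B} 50, 1988.

\endgroup

\appendix

\section{Basic claims}\label{app:basic}

\begin{proof}[Proof of Claim~\ref{cl:basic}]
The monotonicity in (1) is clear from the definition. Solving the quadratic problem gives
\[
v_M(i|S)=M_{ii}-M_{iS}(M_S+\lambda I)^{-1}M_{Si}.
\]
For $i\in S$ this equals $\lambda[M_S(M_S+\lambda I)^{-1}]_{ii}$, which proves (1).

The displayed expression is the variance of coordinate $i$ of an $N(0,M)$ vector, given noisy observations of the coordinates in $S$. One more observation of coordinate $i$ changes a variance $v'$ into $\lambda v'/(\lambda+v')$. This is (3).

In (2), monotonicity in $M$ and subadditivity follow from (1), and monotonicity in $S$ follows from eigenvalue interlacing. Moreover,
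\[
s(M+M')=\tr M(M+M'+\lambda I)^{-1}+\tr M'(M+M'+\lambda I)^{-1}\le s(M)+s(M'),
\]
and $s(M')\le\min\{\rank M',\tr M'/\lambda\}$.

For (4), let $\alpha$ be optimal and let $u=e_i-\alpha$. By the Cauchy--Schwarz inequality,
\[
M_{ii}=e_i^\top Mu+\sum_{j\in S}M_{ij}\alpha_j\le\Big(M_{ii}+\frac1\lambda\sum_{j\in S}M_{ij}^2\Big)^{1/2}\big(u^\top Mu+\lambda\|\alpha\|^2\big)^{1/2}.\qedhere
\]
\end{proof}

\section{Omitted proofs from Section 3}\label{app:hash}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Let $A$ be a scaled Gaussian matrix with $\ell=O(\log n)$ rows. By the Johnson--Lindenstrauss lemma, with high probability
\[
\|x^i-x^j\|\le\|Ax^i-Ax^j\|\le2\|x^i-x^j\|\qquad\text{for all }i,j.
\]
Let $W\ge3$ and $b\in\mathbb N$ be constants, chosen below in this order. Round $\ell$ up to a multiple of $b$, and put $\ell'=\ell/b$.

Split the vector $Ax/(2r)$ into $b$ blocks in $\RR^{\ell'}$. Independently for each block, give the points of the lattice $\mathbb Z^{\ell'}/\sqrt{\ell'}$ independent uniform priorities in $[0,1]$. The \emph{winner} of $z\in\RR^{\ell'}$ is the lattice point of least priority within distance $W$ of $z$. We \emph{accept} $z$ if its winner is within distance $W-1$. The value $h_r(x)$ is the tuple of winners if all blocks are accepted, and $\bot$ otherwise. Priorities, and also the fingerprints of Definition~\ref{def:tables}, are drawn when first needed and then stored.

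Two points with the same hash value are within $2W$ in each block. This gives (1) with $\gamma=4W\sqrt b$.

Two data points at distance at most $r$ are within $1$ in each block. If both are accepted, then the winner of each is within $W$ of the other point, so the winners coincide. This gives (2).

The cubes of the lattice have diameter $1$. So the number of lattice points in a ball of radius $u\ge1/2$ lies between $c_{\ell'}(u-\frac12)^{\ell'}$ and $c_{\ell'}(u+\frac12)^{\ell'}$, where $c_{\ell'}\le(2\pi e)^{\ell'/2}$ is the ratio of the volume of the unit ball to that of a cube.

Let $z$ be a block of $Ax^i/(2r)$. Suppose that the point of least priority within $W+1$ of $z$ lies within $W-2$ of $z$. Then every $z'$ within $1$ of $z$ has this winner and is accepted. This happens in all blocks with probability at least $\big(\frac{W-5/2}{W+3/2}\big)^{\ell}$, which exceeds $n^{-\rho}$ for a large constant $W$. This gives (3).

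To find a winner, enumerate the lattice points within distance $W$ coordinate by coordinate. Each partial vector that is kept extends to a lattice point within distance $W+1/2$. So the time is $\mathrm{poly}(\ell)\,(5W+5)^{\ell/b}$, which is $O(n^\rho)$ for a large constant $b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:par}]
For the first statement, apply Lemma~\ref{lem:screen} with $N_0=1$ and $D_0=D=2\gamma^2r$. Then $\zeta=O(\log n/(Q+1))$ and the rank is $O\big((Q+L)\binom{d+Q}Q\big)$. Let $c_0,c_1\in(0,1)$ be small constants.

Suppose that $d\le c_0\log n$, and take $Q=\lceil d\,n^{\rho/(4d)}\rceil\ge\frac\rho4\log n$. Then
\[
\binom{d+Q}{Q}\le\big(e(1+Q/d)\big)^d\le(3e)^dn^{\rho/4}\le n^{\rho/2},\qquad Q\le2dn^{\rho/4},
\]
so the rank is at most $n^\rho$. Also $\zeta=O\big(\frac{\log n}d\,n^{-\rho/(4d)}\big)=O(n^{-\rho/(8d)})$, which is at most $1$ for small $c_0$. The second bound in Lemma~\ref{lem:screen} gives $\kappa=1+O(n^{-\rho/(8d)})$.

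Suppose that $d>c_0\log n$, so that $n^{-c/d}=\Omega(1)$. Put $u=2+d/\log n$ and $q=c_1\log n/\log u$, and take $Q=\max\{\lfloor\nu\rfloor,\lfloor q\rfloor\}$. Then $\zeta=O(\log u)$, so $\kappa=O(\log^\nu u)$. If $Q=\lfloor\nu\rfloor$, then $\binom{d+Q}Q\le(d+1)^{\lfloor\nu\rfloor}$. Otherwise $1\le Q\le q$. Since $q\log(e(1+d/q))$ increases with $q$, for small $c_1$ we get
\[
\log\binom{d+Q}Q\le q\log\big(e(1+d/q)\big)\le q\log(eu^2/c_1)\le\frac\rho2\log n.
\]
In both cases the rank is at most $n^\rho(d+1)^{\lfloor\nu\rfloor}$.

For doubling dimension $d_0$, take $D_0=r/L$ and $Q=\lceil4\nu+3\rceil$. Then $N_0\le(4\gamma^2L)^{d_0}$ and $\zeta=O(1/L)$, so $\kappa=1+O(1/\log n)$. The rank is $O(N_0L^2(d+1)^Q)$, which is at most $n^\rho$ if $c$ is small.
\end{proof}

\section{Omitted proof from Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Claim~\ref{cl:local}]
The kernel $k(x,z)-\varphi(x)^\top\varphi(z)$ is a Schur complement, so it is PSD. Write it as $\langle\omega(x),\omega(z)\rangle$ for a map $\omega$ into a Hilbert space. For $\alpha\in\RR^U$, the error of $\alpha^\top y_U$ at $x$ is
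\[
F(\alpha)=\|\varphi(x)-\Phi^\top\alpha\|^2+\Big\|\omega(x)-\sum_i\alpha_i\omega(x^i)\Big\|^2+\lambda\|\alpha\|^2.
\]
Let $\widetilde F(\alpha)$ be the same expression with the middle term replaced by $\|\omega(x)\|^2=1-\|\varphi(x)\|^2$. The minimizer of $\widetilde F$ is $\widetilde\alpha=\Phi(\Phi^\top\Phi+\lambda I)^{-1}\varphi(x)$. It satisfies $\widetilde\alpha^\top y_U=\widetilde\eta_U(x)$ and $\widetilde F(\widetilde\alpha)=\widehat v_U(x)$.

The inequality in Lemma~\ref{lem:mm} says that $\|\sum_i\alpha_i\omega(x^i)\|\le\delta\sqrt\lambda\,\|\alpha\|$. By the triangle inequality,
\[
\Big|\sqrt{F(\alpha)}-\sqrt{\widetilde F(\alpha)}\Big|\le\delta\sqrt\lambda\,\|\alpha\|\le\delta\min\Big\{\sqrt{F(\alpha)},\sqrt{\widetilde F(\alpha)}\Big\}.
\]
So $F$ and $\widetilde F$ are within a factor $(1+\delta)^2$ everywhere. Comparing them at $\widetilde\alpha$, and comparing their minima, gives the first two assertions.

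In all cases $\lambda\|\widetilde\alpha\|^2\le\widetilde F(0)=1$. Hence $F(\widetilde\alpha)\le(1+\sqrt{n/\lambda})^2+1\le5n^{a+1}$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

We use Gaussian hypercontractivity, in the spirit of the LSH lower bound of Motwani et al.\ (2007).

\begin{lem}[Nelson, 1973]\label{lem:hyp}
Let $z,z'$ be jointly Gaussian standard vectors with $\EE\,zz'^\top=\varrho I$, where $|\varrho|\le\beta\le1$. For every measurable set $E$,
\[
\Pr[z\in E,\ z'\in E]\le\Pr[z\in E]^{2/(1+\beta)}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On the unit sphere, $G_t(x,z)=e^{-2t}e^{2t\langle x,z\rangle}$. So both kernels have the form $\sum_{q\ge0}a_q\langle x,z\rangle^q$ with $a_q\ge0$ and $\sum_qa_q=1$. Let $\pi(q)=\sum_{q'\ge q}a_{q'}$ for integers $q\ge1$.

For $G_t$ we have $\pi(q)=\Pr[\mathrm{Poisson}(2t)\ge q]$. This is at most $\min\{1,(2et/q)^q\}$, and by Chebyshev's inequality it is at least $1/2$ when $t\ge2q$. Integrating these bounds against $g$ shows that $\pi(q)=\Theta(q^{-\nu})$ for the Mat\'ern kernel.

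\emph{The dataset.}
Let $\beta=\epsilon/8$ and $N=\lceil n^{\beta}\rceil$. Split $[n]$ into groups of size between $N$ and $2N$. Fix unit vectors $u_1,\dots,u_{2N}\in\RR^{d'}$, with $d'=O(\log n)$, whose pairwise inner products are at most $\beta$ in absolute value. Random vectors have this property. For each group, draw an independent $d\times d'$ standard Gaussian matrix $W$, and let the $j$th point of the group be $Wu_j/\|Wu_j\|$. Each point is uniform on the sphere, and different groups are independent.

\emph{Exact KRR.}
Choose $Q=\lfloor c\log n\rfloor$ with $c$ so small that $\binom{d'+Q}Q\le\sqrt N$. A group spans at most $d'$ dimensions, so on it the terms of degree at most $Q$ form a matrix of rank at most $\sqrt N$. The remaining terms have diagonal entries $\pi(Q+1)$. By Claim~\ref{cl:basic}, the risk of exact KRR is
\begin{equation}\label{eq:exact}
s(K)/n\le N^{-1/2}+\pi(Q+1).
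\end{equation}
For the Mat\'ern kernel this is $O(\log^{-\nu}n)$. For the Gaussian kernel we take $t=(Q+1)/(2e^2)$. Then $\pi(Q+1)\le e^{-(Q+1)}$, and \eqref{eq:exact} is $n^{-\Omega(1)}$.

\emph{Other groups are of little use.}
Let $\theta=\sqrt{8\log n/d}\le1/2$ and $q=\lceil\log n/\log(1/\theta)\rceil$. Then $q=O(\log n/\log(d/\log n))$. For the Mat\'ern kernel,
\[
\pi(q)=\Omega\big(\log^\nu(d/\log n)\cdot\log^{-\nu}n\big).
\]
For the Gaussian kernel and $d\ge C\log n$ with $C$ large, we have $q\le t/2$ and so $\pi(q)\ge1/2$. It remains to show that the scheme has expected error $\Omega(\pi(q))$ at each point.

Independent uniform points satisfy $\Pr[|\langle x,z\rangle|>\theta]\le2e^{-d\theta^2/2}=2n^{-4}$. So with probability at least $1-n^{-2}$, all pairs from different groups have $|\langle x^i,x^j\rangle|\le\theta$. Call this event $\mathcal E$.

Let $M\preceq K$ consist of the terms of degree at least $q$. Then $M_{ii}=\pi(q)$, and on $\mathcal E$ we have $|M_{ij}|\le\pi(q)\theta^q\le\pi(q)/n$ for $i,j$ in different groups. By Claim~\ref{cl:basic}(1) and (4), on $\mathcal E$,
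\begin{equation}\label{eq:nomate}
v(i|S)\ge\frac{\pi(q)^2}{\pi(q)+2\pi(q)^2}\ge\frac{\pi(q)}3\qquad\text{if $S\setminus i$ avoids the group of $i$.}
\end{equation}
In particular, a set that meets $J$ groups has statistical dimension at least $J\pi(q)/3$. To see this, keep one point from each of these groups and sum \eqref{eq:nomate}.

\emph{Hashing does not find the group.}
Fix the partitions and an index $i$. Let $\mu_0=48Nw\log n/(n\,\pi(q))$, and note that $\mu_0\ge1/n$. Call a part \emph{large} if its measure $\mu$ under the uniform distribution on the sphere exceeds $\mu_0$, and \emph{small} otherwise.

There are at least $n/(3N)$ other groups, and their first points are uniform, mutually independent, and independent of $x^i$. Suppose that $x^i$ lies in a large part. The expected number of these points in it is at least $16w\log n/\pi(q)$. By the Chernoff bound, it contains at least half that many with probability at least $1-n^{-2}$. On $\mathcal E$, the bucket then has statistical dimension greater than $w$. Since $H\le n$, with probability $1-o(1)$ the scheme can use no large part at $x^i$.

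Now let $j\ne i$ be in the group of $i$. Apply Lemma~\ref{lem:hyp} to the two vectors before normalization. In one partition, the probability that $x^i$ and $x^j$ share a small part is at most
\[
\sum_{E\text{ small}}\mu(E)^{2/(1+\beta)}\le\mu_0^{(1-\beta)/(1+\beta)}\le\mu_0\,n^{2\beta}.
\]
Summing over all $j$ and all partitions gives
\[
2NH\mu_0\,n^{2\beta}=O\big(n^{4\beta-\epsilon}\log n/\pi(q)\big)=o(1).
\]
So with probability $1-o(1)$, the event $\mathcal E$ holds and the labels available at $x^i$ include none from the other members of its group. The set $S$ of available labels is determined by the locations and the partitions, and no function of these labels has error below $v(i|S)$. By \eqref{eq:nomate}, the expected error at $x^i$ is at least $(1-o(1))\,\pi(q)/3$.
\end{proof}

\end{document}
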